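# The Full-Outcome Model of Options

Claude

*Autonomous unpublished manuscript*

## Abstract

A rollout of an option reports where it started, where it stopped, how long it ran and how much reward it collected. The joint distribution of these quantities has unbounded support, which has motivated models that keep only its averages. We prove that the whole distribution can be learned in total variation from $\tilde O(m/\varepsilon^2)$ such reports, where $m$ is the number of one-step transitions the option can make. The bound does not depend on the option's length, mixing time, period or smallest transition probability, and no intermediate state is observed. It is optimal up to one logarithmic factor, even for the easier task of learning only where the option stops. We also give a polynomial-time learner that uses polynomially many rollouts, again independently of the horizon. Both results hold for any fixed number of bounded integer additive statistics of an arbitrary absorbing Markov chain.

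## 1 Introduction

An agent that plans with options [Sutton *et al.*, 1999] needs to predict what each option will do. Averages suffice for expected return under one known discount factor. They do not suffice for a deadline, a budget or an aversion to risk. Those objectives depend on the joint distribution of the option's final state, duration and reward.

This distribution looks expensive. Abel *et al.* [2019] point out that the distribution underlying the Multi-Time Model (MTM) [Precup and Sutton, 1998] has an entry for every pair of states and every duration, and they leave open how to capture it economically. Their Expected-Length Model (ELM) keeps only the exit distribution, the mean duration and the mean reward. It needs $O(|\mathcal S|^2)$ parameters and is biased. They ask about the resulting trade-off between bias and variance.

We show that, in worst-case sample complexity, there is almost nothing to trade. From the same data that ELM uses, the full joint distribution can be learned with $\tilde O(|\mathcal S|^2/\varepsilon^2)$ rollouts, while ELM's exit table alone requires $\Omega(|\mathcal S|^2/\varepsilon^2)$. We first prove a structure theorem for sums along an absorbing Markov chain that is uniform over all transition probabilities. We then derive a near-optimal estimator and, separately, a polynomial-time one. Under standard cryptographic assumptions, the two restrictions on the polynomial-time result cannot be removed.

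## 2 Background

We consider a Markov decision process with a finite state set $\mathcal S$ and write $n=|\mathcal S|$.

**Definition 1** (Option): *An option $\langle I,\beta,\pi\rangle$ may start in any state of $I\subseteq\mathcal S$. It acts according to the policy $\pi$ and stops with probability $\beta(s')$ on each arrival at a state $s'$.*

A rollout reports its start $s$, final state $s'$, duration $k$ and undiscounted total reward $r$. The transition model of MTM is $\sum_k\gamma^k\Pr(s',k\mid s)$. ELM replaces it with $\gamma^{\mathbb E[k\mid s]}\Pr(s'\mid s)$.

Duration and reward are both sums along the trajectory, so we treat them together.

**Definition 2** (Counter chain): *A counter chain on $\mathcal S$ has a start distribution $\nu$ and at most $m$ transitions. Each transition $e$ has:*

1. *a tail $v(e)$ and a head, both in $\mathcal S$;*
2. *a probability $\theta_e>0$;*
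3. *a label $a_e\in\mathbb Z^D$;*
4. *a flag marking it as continuing or terminal.*

*The probabilities out of each state sum to one, so $m\ge n$. Parallel transitions are allowed. A rollout draws $s\sim\nu$ and follows transitions until it takes a terminal one, whose head is $s'$. Its outcome is $(s,s',X)$, where $X$ is the sum of the labels used.*

An option with integer rewards is a counter chain with $D=2$, labels $(1,\text{reward})$ and $X=(k,r)$. If the reward is determined by the two ends of a step, then $m\le2n^2$. In a gridworld, $m=O(n)$. Further counters can record energy, collisions or other costs.

## 3 The Full-Outcome Model of Options

### 3.1 Main Idea

We keep everything that a rollout reports.

**Definition 3** (Full-outcome model): *The full-outcome model of a counter chain is the distribution $p$ of $(s,s',X)$ on $\mathcal S^2\times\mathbb Z^D$.*

The learner receives independent outcomes. It does not see trajectories, and it does not know the transitions, their labels or their probabilities. Error is measured by $\|\hat p-p\|_1$, which is twice the total variation distance.

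We show that $p$ splits into a few pieces, each of which is smooth in suitable coordinates. The coordinates can be arbitrarily stretched and sheared. The number of pieces and their smoothness do not depend on the horizon.

### 3.2 Intuition

**Example 1.** *An option has one state. Each step pays reward $1$ with probability $\alpha\in[\frac14,\frac34]$ and ends the option with probability $1/H$.*

The pair $(k,r)$ fills a strip of length about $H$ and width about $\sqrt H$ around the line $r=\alpha k$. An empirical table therefore needs on the order of $H^{3/2}$ rollouts. Changing $\alpha$ by a large multiple of $H^{-1/2}$ gives an almost disjoint strip. Hence a union bound over a cover of this one-parameter family already costs a factor of $\log H$.

However, two rollouts typically reveal the long and short axes of the strip. In those coordinates the distribution looks much the same for every large $H$.

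With more states, the outcomes can form several strips, wedges between them, and patterns on sublattices, all at unrelated scales. Our analysis handles these together by studying how often each transition is used.

### 3.3 Difficulty of Learning Outcome Models

**Estimation.** The exit table alone gives a lower bound.

**Proposition 1.** *Let $2n\le m\le n^2$ and let $\varepsilon$ be below a universal constant. Learning the distribution of $(s,s')$ to expected error $\varepsilon$ requires $\Omega(m/\varepsilon^2)$ rollouts.*

**Computation.** We use two standard assumptions. Each says that, for a random secret, polynomially many samples cannot be distinguished from uniform in polynomial time.

- *Noisy parity* (see Kearns *et al.* [1994]): a sample is a uniform bit string together with a secret parity of it, flipped with probability $1/10$.
- *Approximate GCD* (see Cheon and Stehlé [2015]): for suitable polynomial bit lengths, a sample is $qy+u\in[0,2^\ell)$. Here $q$ is secret, $y$ is uniform below $\lfloor2^\ell/q\rfloor$, and $u$ is uniform below a power of two that is at most $q/10$.

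Let $B\ge1$ bound the absolute values of the label entries.

**Proposition 2.** *Consider learners that output an efficiently evaluable distribution with expected error at most $1/10$. Under the noisy parity assumption, none runs in time $\mathrm{poly}(m,D)$ for $B=1$. Under the approximate GCD assumption, none runs in time $\mathrm{poly}(m,\log B)$ for $D=1$.*

### 3.4 Analysis

We make two assumptions.

**Assumption 1.** *From every state, the chain terminates with probability one.*

States that the option cannot reach may be given a single terminal transition.

**Assumption 2.** *All labels lie in $\{-B,\dots,B\}^D$.*

Let $\mathcal P$ be the class of full-outcome models of such chains. The learner knows $\mathcal S$, $m$, $D$ and $B$. We state three lemmas and then the main results. All proofs are in the appendix.

Fix $\eta\in(0,\frac12)$. Call a number *moderate* if it is at most $(2mB/\eta)^{\mathrm{poly}(D)}$, for a universal polynomial. Moderate bounds never depend on the transition probabilities.

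Let $G_v$ be the expected number of departures from $v$ in a rollout started at $v$, and put $\lambda_e=\theta_eG_{v(e)}$. For a vector $g$ indexed by transitions, define $g_v=\sum_{e:v(e)=v}g_e$, $Ag=\sum_eg_ea_e$, and the norm

$$\|g\|_*=\max\left\{\max_v\frac{|g_v|}{G_v},\ \max_e\frac{|g_e-\theta_eg_{v(e)}|}{\sqrt{\lambda_e}}\right\}.$$

Set $R=3m/\eta$ and $\delta=c_0\eta/(mR^4)$, where $c_0$ is a small universal constant. Let $\Gamma\ge\delta^{-2}$. We use the following terms.

- A transition is *frequent* if $\lambda_e\ge\Gamma$, and *rare* otherwise. Terminal transitions have $\lambda_e\le1$ and are rare.
- A *block* is a strongly connected component of the graph of frequent transitions.
- A frequent transition is *internal* if both its ends lie in one block.
- A *circulation* on a set of blocks is a real vector supported on their internal transitions, with inflow equal to outflow at every state.

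Let $f_e$ count the uses of $e$ in a rollout, so that $X=Af$. The rollout *visits* $v$ if $f_v>0$, and visits a block if it visits one of the block's states. It is *typical* if $\|f\|_*\le R$ and $f_v\ge G_v/R$ at every visited state.

**Lemma 1.** *A small circulation barely lowers the probability of a typical count vector.*

*More formally, a rollout is typical with probability at least $1-\eta$. Let $f$ be the counts of a typical rollout from $s$. Let $g$ be an integer circulation on the blocks it visits, with $\|g\|_*\le\delta$. Then $f+g$ is nonnegative, has the same support as $f$, and satisfies*

$$\Pr(s,f+g)\ge(1-\eta)\Pr(s,f).$$

Given an invertible integer matrix $M$, let $[z]$ denote the *random rounding* of $z\in\mathbb R^D$ to the lattice $M\mathbb Z^D$. It rounds each coordinate of $M^{-1}z$ independently to a neighboring integer, preserving its mean. Let $\mathsf T_y$ translate the counter coordinate of a measure by $y$.

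**Lemma 2.** *Every full-outcome model is a sum of a few smooth pieces.*

*More formally, there are moderate numbers $\rho$, $1/\sigma$ and $Q$, depending only on $m,B,D,\eta$, with the following property. The rollouts of any chain can be divided into a moderate number of types $\tau$. Each type has an invertible real matrix $F_\tau$, an invertible integer matrix $M_\tau$ with $|\det M_\tau|\le Q$, and an error $\epsilon_\tau$, where $\sum_\tau\epsilon_\tau\le6\eta$. Write $p_\tau$ for the part of $p$ contributed by type $\tau$, and $W_\tau=F_\tau[-\rho,\rho]^D$. Then:*

1. *$W_\tau$ contains $[-1,1]^D$ and $M_\tau[-1,1]^D$, and $p_\tau(X\notin W_\tau)\le\epsilon_\tau$.*
2. *For every $z\in F_\tau[-\sigma,\sigma]^D$, rounding to $M_\tau\mathbb Z^D$ gives $\mathbb E\|p_\tau-\mathsf T_{[z]}p_\tau\|_1\le\epsilon_\tau$.*

Lemma 2 already gives a sample bound free of the horizon, but with a large polynomial in $m$. The next lemma moves that polynomial inside a logarithm.

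**Lemma 3.** *Each $p\in\mathcal P$ can be assigned a real function $\psi_p$ with $\|\psi_p-p\|_1\le27\eta$, in such a way that the sets $\{\psi_p>\psi_{p'}\}$, for $p,p'\in\mathcal P$, have VC dimension at most $\mathrm{poly}(D)\,m\log(2mB/\eta)$.*

**Theorem 1.** *The full-outcome model can be learned at a near-optimal rate that does not depend on the horizon.*

*More formally, for $\varepsilon\in(0,1)$ there is an estimator that takes*

$$N=\mathrm{poly}(D)\cdot\frac{m\log(2mB/\varepsilon)}{\varepsilon^2}$$

*independent samples from any distribution $P$ on $\mathcal S^2\times\mathbb Z^D$ and returns $\hat p\in\mathcal P$ with*

$$\mathbb E\|\hat p-P\|_1\le3\inf_{p\in\mathcal P}\|p-P\|_1+\varepsilon.$$

**Theorem 2.** *The full-outcome model can be learned in polynomial time.*

*More formally, fix $D$. There is an algorithm that takes $\mathrm{poly}(m,B,1/\varepsilon)$ outcomes from any $p\in\mathcal P$ and returns a distribution $\hat p$ with $\mathbb E\|\hat p-p\|_1\le\varepsilon$. Its running time is polynomial in $m$, $B$, $1/\varepsilon$ and the bit length of the outcomes. The distribution $\hat p$ can be evaluated and sampled in polynomial time.*

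**Remark 1.** *For an option with $m\le2|\mathcal S|^2$, Theorem 1 learns the law of $(s,s',k,r)$ from $O(|\mathcal S|^2\varepsilon^{-2}\log(2|\mathcal S|B/\varepsilon))$ rollouts. By Proposition 1, ELM needs $\Omega(|\mathcal S|^2\varepsilon^{-2})$. The estimate is itself a counter chain, and it gives the MTM transition model for all discount factors at once.*

**Remark 2.** *Suppose a policy starts the option from each $s$ at most $t\nu(s)$ times in expectation. Replacing the option by $\hat p$ changes the law of the entire sequence of outcomes by at most $2t\|\hat p-p\|_1$. To see this, couple the calls one at a time and use $\sum_s\nu(s)\|\hat p(\cdot\mid s)-p(\cdot\mid s)\|_1\le2\|\hat p-p\|_1$.*

## 4 Related Work

Fruit and Lazaric [2017] identify a finite option with an absorbing Markov reward process and use this to bound the tails of its duration and reward. Joint laws of rewards accumulated before absorption are known as multivariate phase-type distributions [Kulkarni, 1989]. Phase-type distributions are usually fitted by EM [Asmussen *et al.*, 1996], which has no global convergence guarantee. We know of no earlier horizon-free total variation guarantee for learning these joint laws.

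The closest results in learning theory concern sums of *independent* variables. Poisson binomial distributions [Daskalakis *et al.*, 2012], sums of bounded integers [Diakonikolas *et al.*, 2016a] and Poisson multinomial distributions [Diakonikolas *et al.*, 2016b] are learnable from a number of samples that does not depend on the number of summands. The idea of describing a distribution by a few Fourier coefficients on its effective support comes from that work. There, one covariance matrix describes the support. Our summands are dependent, their number is random, and they need not satisfy a central limit theorem.

For probabilistic automata, the sample bound of Abe and Warmuth [1992] grows with the string length. Palmer and Goldberg [2007] remove this dependence for deterministic automata with distinguishable states, when whole strings are observed.

Horizon-free reinforcement learning [Li *et al.*, 2021; Zhou *et al.*, 2026] observes every transition. Li *et al.* [2021] use concentration of transition counts and a first-order cancellation to compare one trajectory under two models. Lemma 1 uses a similar cancellation to compare two count vectors under one model.

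Our tools are classical. We use the exact law of transition counts [Whittle, 1955], minimum-distance estimation [Yatracos, 1985], and VC bounds from sign patterns [Goldberg and Jerrum, 1995]. The efficient learner builds candidate shapes from a few samples, as in Ashtiani *et al.* [2018], and fits mixture weights by multiplicative updates, as in Helmbold *et al.* [1997].

## 5 Conclusion

The joint distribution of an option's exit, duration and reward can be learned from nearly as few rollouts as its exit table, in the worst case and however long the option runs. It can also be learned in polynomial time.

These guarantees come from two different estimators. The first is not efficient, and the second uses a polynomial of high degree. We have run no experiments. Whether one algorithm can achieve both guarantees remains open.

## References

[Abe and Warmuth, 1992] N. Abe and M. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 9, 1992.

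[Abel *et al.*, 2019] D. Abel, J. Winder, M. desJardins, and M. Littman. The expected-length model of options. In *IJCAI*, 2019.

[Ashtiani *et al.*, 2018] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, and Y. Plan. Nearly tight sample complexity bounds for learning mixtures of Gaussians via sample compression schemes. In *NeurIPS*, 2018.

[Asmussen *et al.*, 1996] S. Asmussen, O. Nerman, and M. Olsson. Fitting phase-type distributions via the EM algorithm. *Scandinavian Journal of Statistics*, 23, 1996.

[Barvinok, 1994] A. Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. *Mathematics of Operations Research*, 19, 1994.

[Cesa-Bianchi and Lugosi, 2006] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[Cheon and Stehlé, 2015] J. H. Cheon and D. Stehlé. Fully homomorphic encryption over the integers revisited. In *EUROCRYPT*, 2015.

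[Daskalakis *et al.*, 2012] C. Daskalakis, I. Diakonikolas, and R. Servedio. Learning Poisson binomial distributions. In *STOC*, 2012.

[Devroye and Lugosi, 2001] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[Diakonikolas *et al.*, 2016a] I. Diakonikolas, D. Kane, and A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. In *COLT*, 2016.

[Diakonikolas *et al.*, 2016b] I. Diakonikolas, D. Kane, and A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. In *STOC*, 2016.

[Fruit and Lazaric, 2017] R. Fruit and A. Lazaric. Exploration–exploitation in MDPs with options. In *AISTATS*, 2017.

[Goldberg and Jerrum, 1995] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

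[Helmbold *et al.*, 1997] D. Helmbold, R. Schapire, Y. Singer, and M. Warmuth. A comparison of new and old algorithms for a mixture estimation problem. *Machine Learning*, 27, 1997.

[Kamath *et al.*, 2015] S. Kamath, A. Orlitsky, D. Pichapati, and A. T. Suresh. On learning distributions from their samples. In *COLT*, 2015.

[Kearns *et al.*, 1994] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. In *STOC*, 1994.

[Kulkarni, 1989] V. G. Kulkarni. A new class of multivariate phase type distributions. *Operations Research*, 37, 1989.

[Li *et al.*, 2021] Y. Li, R. Wang, and L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. In *FOCS*, 2021.

[Palmer and Goldberg, 2007] N. Palmer and P. Goldberg. PAC-learnability of probabilistic deterministic finite state automata in terms of variation distance. *Theoretical Computer Science*, 387, 2007.

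[Precup and Sutton, 1998] D. Precup and R. Sutton. Multi-time models for temporally abstract planning. In *NeurIPS*, 1998.

[Sutton *et al.*, 1999] R. Sutton, D. Precup, and S. Singh. Between MDPs and semi-MDPs. *Artificial Intelligence*, 112, 1999.

[van Aardenne-Ehrenfest and de Bruijn, 1951] T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28, 1951.

[Warren, 1968] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

[Whittle, 1955] P. Whittle. Some distribution and moment formulae for the Markov chain. *Journal of the Royal Statistical Society B*, 17, 1955.

[Yatracos, 1985] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.

[Zhou *et al.*, 2026] R. Zhou, Z. Zhang, M. Fazel, and S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

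## Appendix: Proofs

### A.1 Proof of Lemma 1

**Typicality.** Given that $v$ is visited, $f_v$ is geometric on $\{1,2,\dots\}$ with mean $G_v$. So each of the events $0<f_v<G_v/R$ and $f_v>RG_v$ has probability at most $1/R$.

The variable $f_e-\theta_ef_{v(e)}$ is a sum of martingale differences. Its second moment is $\theta_e(1-\theta_e)\mathbb Ef_{v(e)}\le\lambda_e$. By Chebyshev's inequality and a union bound, a rollout is atypical with probability at most $2n/R+m/R^2\le\eta$.

Let $f$ be typical, and let $e$ be a frequent transition out of a visited state $v$. Since $\Gamma\ge64R^4$,

$$f_e\ge\lambda_e/R-R\sqrt{\lambda_e}\ge\lambda_e/(2R).$$

Hence a typical rollout that visits a block uses all of its internal transitions. Moreover,

$$|g_e|\le\delta(\lambda_e+\sqrt{\lambda_e})\le4\delta Rf_e,\qquad|g_v|\le\delta Rf_v.\tag{1}$$

Thus $f'=f+g$ is nonnegative and has the same support as $f$. Every count that changes is at least $\Gamma/(4R)$, both before and after the change.

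**The law of the counts.** Direct all terminal transitions into one sink. Consider any nonnegative integer unit flow $f$ from $s$ to the sink, and give each transition $f_e$ distinguishable copies. By the BEST theorem [van Aardenne-Ehrenfest and de Bruijn, 1951], the number of Eulerian trails is the number of spanning trees directed to the sink, multiplied by $\prod_v(f_v-1)!$. Dividing by $\prod_ef_e!$ gives Whittle's formula:

$$\Pr(s,f)=\nu(s)\left(\sum_{\mathcal T}\prod_{e\in\mathcal T}\frac{f_e}{f_{v(e)}}\right)\prod_v\left(f_v!\prod_{e:v(e)=v}\frac{\theta_e^{f_e}}{f_e!}\right).\tag{2}$$

Here $v$ ranges over visited states, and $\mathcal T$ ranges over trees on those states directed to the sink. The formula also applies to $f'$. By (1), the logarithm of the tree sum changes by $O(n\delta R)$.

Define

$$I_v(f)=\sum_{e:v(e)=v}f_e\log\frac{f_e}{\theta_ef_v},$$

with $0\log0=0$. Apply Stirling's formula, $\log j!=j\log j-j+\frac12\log(2\pi j)+O(1/j)$, to the counts that change. The linear terms cancel, leaving

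$$\log\frac{\Pr(s,f')}{\Pr(s,f)}\ge-\sum_v\big(I_v(f')-I_v(f)\big)-O(m\delta R+mR/\Gamma).\tag{3}$$

**The main term.** Fix a visited state $v$. For each transition $e$ out of $v$, put $\xi_e=f'_e/(\theta_ef'_v)-1$. Then $\sum_e\theta_e\xi_e=0$. We also have $\theta_ef'_v\ge\lambda_e/(2R)$ and $\|f'\|_*\le2R$, so

$$|\xi_e|\le4R^2/\sqrt{\lambda_e}.$$

Whenever $g_e\ne0$, this gives $|\xi_e|\le\frac12$.

The function $I_v$ is convex, and its derivative at $f'$ in direction $g$ is $\sum_{e:g_e\ne0}g_e\log(1+\xi_e)$. Therefore

$$I_v(f')-I_v(f)\le\sum_eg_e\xi_e+\sum_e|g_e|\xi_e^2=\sum_e(g_e-\theta_eg_v)\xi_e+\sum_e|g_e|\xi_e^2.$$

Each transition contributes at most $4\delta R^2$ to the first sum on the right. Since $|g_e|\le2\delta\lambda_e$, it contributes at most $32\delta R^4$ to the second. The right side of (3) is thus at least $-O(m\delta R^4)$, which is at least $-\eta$ for small $c_0$. ∎

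### A.2 Proof of Lemma 2

We use the following estimate twice. If $h$ is supported on transitions with $\lambda_e\ge\lambda\ge1$, then

$$\|h\|_*\le2m\|h\|_\infty/\sqrt\lambda.\tag{4}$$

Indeed, $|h_v|\le m\|h\|_\infty$, and $h_v\ne0$ forces $G_v\ge\lambda$. Also $\theta_e|h_v|/\sqrt{\lambda_e}\le|h_v|/\sqrt{G_v}$ for every $e$ out of $v$.

Fix the moderate constants

$$Q=D\cdot D!\,(mB)^D,\qquad Q'=Q+DQ(DmB+1+mBQ),\qquad\Gamma=(4mQ'/\delta)^2,$$

and put $\sigma=\min\{\delta/(2D),\ \eta/(DQ)\}$. We choose $\rho$ last.

**Types.** For a block $C$, let

$$K_C=\{Ag:\ g\text{ is a circulation on }C,\ \|g\|_*\le1\}.$$

Choose a basis of the span of $K_C$, inside $K_C$, with maximal volume. Pad it with zeros to obtain $b_{C,1},\dots,b_{C,D}$. By Cramer's rule, each point of $K_C$ is a combination of these vectors with coefficients in $[-1,1]$.

The *pool* of a rollout consists of the $D$ unit vectors and the vectors $b_{C,i}$ of all visited blocks. Select $D$ pool vectors greedily, each time taking one farthest from the span of those already selected. Break ties by a fixed order of indices.

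The *type* $\tau$ is the sequence of selected indices, and $F=F_\tau$ has the selected vectors as columns. It is invertible because the pool spans $\mathbb R^D$. There are at most $(nD+D)^D$ types. We call the blocks that supply columns of $F$ the *owners* of $\tau$. Two properties follow.

- **(G1)** Every pool vector $b$ satisfies $\|F^{-1}b\|_\infty\le2^D$. By the greedy rule, every pool vector has coefficients in $[-1,1]$ in the unnormalized Gram–Schmidt basis of $F$. In that basis, $F$ is unit triangular with entries in $[-1,1]$. Back substitution gives the bound.
- **(G2)** A rollout has type $\tau$ exactly when it visits every owner and avoids a set of blocks determined by $\tau$. These are the blocks with a vector that would displace one of the $D$ selections.

**The lattice.** Let $V$ be the image under $A$ of the circulations on the owners, and let $d=\dim V$. Circulations on a strongly connected graph are spanned by simple directed cycles. So we can choose, by a fixed rule, such cycles $w^1,\dots,w^d$ whose images form a basis of $V$.

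Complete $Aw^1,\dots,Aw^d$ with unit vectors to an invertible integer matrix $M=M_\tau$. Its entries are at most $mB$ in absolute value. Hence $q=|\det M|\le Q$ and $\|M^{-1}\|_{\infty\to\infty}\le Q$. Also $q\mathbb Z^D\subseteq M\mathbb Z^D$.

**Part 1.** Decompose $f$ into one simple path and a collection of simple directed cycles. Let $f^\circ$ be the sum of the cycles that use only frequent transitions. It is a circulation on the visited blocks. Every other cycle uses a rare transition, so $h=f-f^\circ$ satisfies

$$0\le h_e\le1+\sum_{e'\text{ rare}}f_{e'}.\tag{5}$$

On a typical rollout, each rare count is at most $2R\Gamma$. So $\|h\|_\infty$ is moderate.

The norm $\|f^\circ\|_*$ is then moderate too, by the following three bounds.

- For each state, $0\le f^\circ_v\le RG_v$.
- For frequent $e$, $|f^\circ_e-\theta_ef^\circ_{v(e)}|\le R\sqrt{\lambda_e}+2m\|h\|_\infty$, and $\lambda_e\ge1$.
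- For rare $e$, $f^\circ_e=0$ and $\theta_ef^\circ_{v(e)}\le R\lambda_e\le R\sqrt\Gamma\sqrt{\lambda_e}$.

Restricting $f^\circ$ to one block does not increase its norm. Therefore $X=Af^\circ+Ah$ is a combination of pool vectors with moderate coefficients. By (G1), $\|F^{-1}X\|_\infty$ is moderate.

Let $\rho$ exceed both this bound and $D^22^DmB$. Then $W_\tau$ contains $[-1,1]^D$, $M[-1,1]^D$, and the value of $X$ on every typical rollout of type $\tau$.

**Part 2.** Let $z\in F[-\sigma,\sigma]^D$. Then $z=Ag^0+u$, where $g^0$ is a circulation on the owners, $\|g^0\|_*\le D\sigma\le\delta/2$ and $\|u\|_\infty\le\sigma$.

The last $D-d$ coordinates of $M^{-1}z$ equal those of $M^{-1}u$. With probability at least $1-DQ\sigma\ge1-\eta$, they all round to zero. In that case $y=[z]$ lies in $V\cap M\mathbb Z^D$, and $\|y-Ag^0\|_\infty\le DmB+1$.

We now realize such a $y$ by an integer circulation. By integrality of network flows, there is an integer circulation on the owners within distance one of $g^0/q$ in every coordinate. Multiply it by $q$ to obtain $g^1$. Then $Ag^1\in V\cap q\mathbb Z^D$, so $y-Ag^1\in V\cap M\mathbb Z^D$. Hence

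$$y-Ag^1=\sum_{i\le d}t_iAw^i,\qquad t_i\in\mathbb Z,\quad|t_i|\le Q(DmB+1+mBQ).$$

The integer circulation $g=g^1+\sum_it_iw^i$ satisfies $Ag=y$ and $\|g-g^0\|_\infty\le Q'$. By (4) and the choice of $\Gamma$, we get $\|g\|_*\le\delta$.

On typical count vectors of type $\tau$, the map $(s,f)\mapsto(s,f+g)$ is injective. It preserves $s$, $s'$ and the type, and it adds $y$ to $X$. Lemma 1 therefore gives

$$p_\tau(s,s',x+y)\ge(1-\eta)\Pr(s,s',x,\tau,\text{typical}).$$

A measure and its translate have equal mass, so

$$\|p_\tau-\mathsf T_yp_\tau\|_1\le2\eta\Pr(\tau)+2\Pr(\tau,\text{atypical}).$$

The remaining roundings add at most $2\eta\Pr(\tau)$ in expectation. Both parts of the lemma thus hold with $\epsilon_\tau=4\eta\Pr(\tau)+2\Pr(\tau,\text{atypical})$, and these errors sum to at most $6\eta$. ∎

### A.3 Proof of Lemma 3

We approximate each $p_\tau$ by a rational function of the chain's parameters, of moderate degree, and then count sign patterns. Fix $\tau$, drop it from $F$, $M$ and $W$, and put $\Lambda=M\mathbb Z^D$.

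**Step 1: A finite Fourier sum.** Let

$$\Phi(t)=\sum_{\|j\|_\infty<J}\hat\Phi_je^{2\pi ij\cdot t}$$

be the product Fejér kernel. It is nonnegative, has integral one over a period, and satisfies $0\le\hat\Phi_j\le1$. Within the central period, its mass outside $[-a,a]^D$ is at most $D/(2Ja)$.

Put $L=4\rho$, $J=\lceil DL/(\sigma\eta)\rceil$ and

$$\kappa(z)=\frac{\Phi(F^{-1}z/L)}{L^D|\det F|}.$$

Let $\kappa^0$ be the restriction of $\kappa$ to $F[-\sigma,\sigma]^D$. Its mass lies in $[1-\eta,1]$.

Write $\Delta(w)=\prod_i(1-|w_i|)_+$, so that $\Pr([z]=y)=\Delta(M^{-1}(z-y))$ for $y\in\Lambda$. Define

$$\kappa_\Lambda(y)=\mathbf 1_{y\in\Lambda}\int\kappa(z)\Delta(M^{-1}(z-y))\,dz,\qquad\tilde p_\tau=\mathbf 1_W\cdot(p_\tau*\kappa_\Lambda).$$

Define $\tilde p^0_\tau$ in the same way from $\kappa^0$. Lemma 2 gives $\|\tilde p^0_\tau-p_\tau\|_1\le2\epsilon_\tau+\eta\Pr(\tau)$.

The set $W+M[-1,1]^D$ fits in one period of $\kappa$. Hence $\sum_{x\in W}\kappa_\Lambda(x-x')\le1$ for every $x'$, and $\tilde p_\tau$ has mass at most $\Pr(\tau)$. Since $\tilde p_\tau\ge\tilde p^0_\tau$, it follows that $\|\tilde p_\tau-\tilde p^0_\tau\|_1\le\|p_\tau-\tilde p_\tau^0\|_1$. Therefore

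$$\sum_\tau\|\tilde p_\tau-p_\tau\|_1\le26\eta.$$

Put $\omega_j=2\pi F^{-\top}j/L$ and $\hat\Delta(t)=\int\Delta(w)e^{it\cdot w}dw$. Let $\chi$ range over the $q$ characters of $\mathbb Z^D/\Lambda$. Expanding $\Phi$ and $\mathbf 1_\Lambda$ gives

$$\tilde p_\tau(s,s',x)=\frac{\mathbf 1_W(x)}{L^D|\det F|}\sum_{j,\chi}\hat\Phi_j\,\hat\Delta(M^\top\omega_j)\,\mathbb E\!\left[\chi(x-X)e^{i\omega_j\cdot(x-X)};\ s,s',\tau\right].\tag{6}$$

The sum has a moderate number of terms. The set $W$ contains at most $L^D|\det F|$ integer points, because $W+[0,1]^D$ fits in one period. So it suffices to approximate each term to inverse-moderate accuracy, uniformly in $x\in W$ and summed over $(s,s')$.

**Step 2: Making the phases small.** A transition can be used arbitrarily often, so a small error in its phase could accumulate. We first change the labels to prevent this.

In each block, choose a spanning tree of internal transitions, ignoring direction, that maximizes the total weight $\sum\lambda_e$. Choose integer vectors $\phi_v$ with $\|\phi_v\|_\infty\le nB$ such that

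$$\bar a_e=a_e+\phi_{v(e)}-\phi_{\mathrm{head}(e)}$$

vanishes on the trees. For terminal transitions, omit the last term. Then $X=\sum_ef_e\bar a_e-\phi_s$. We claim that

$$\mathbb E\Big[\sum_ef_e\|F^{-1}\bar a_e\|_\infty^3;\ \tau\Big]\quad\text{is moderate.}\tag{7}$$

Let $e$ be internal to a block $C$ and not in its tree. The fundamental cycle of $e$ is a circulation $w$ with entries in $\{0,\pm1\}$ and $Aw=\bar a_e$. By maximality of the tree, every transition on this cycle has weight at least $\lambda_e$. So (4) gives $\bar a_e\in(2m/\sqrt{\lambda_e})K_C$.

If some rollout of type $\tau$ visits $C$, then (G1) gives $\|F^{-1}\bar a_e\|_\infty\le2mD2^D/\sqrt{\lambda_e}$. Otherwise $e$ contributes nothing. Since $\mathbb Ef_e\le\lambda_e$ and $\lambda_e\ge1$, the contribution of $e$ is moderate.

If $e$ is not internal, then $f_e=h_e$, and (5) gives $\mathbb Ef_e\le1+m\Gamma$. Applying (G1) to the unit vectors shows that $\|F^{-1}\bar a_e\|_\infty$ is moderate. This proves (7).

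**Step 3: A rational function.** For a positive integer $k$ and real $u$, let

$$\zeta(u)=\left(\frac{2k+iu}{2k-iu}\right)^k=e^{2ik\arctan(u/2k)}.$$

Then $|\zeta(u)|=1$ and $|\zeta(u)-e^{iu}|\le|u|^3/(12k^2)$. In (6), replace $e^{i\omega_j\cdot(x-X)}$ by

$$\zeta\big(\omega_j\cdot(x+\phi_s)\big)\prod_e\zeta(-\omega_j\cdot\bar a_e)^{f_e}.$$

Errors in a product of unit complex numbers at most add, and $|\omega_j\cdot y|\le2\pi DJ\|F^{-1}y\|_\infty$. By (7), the error in each term is a moderate number divided by $k^2$.

Also replace $\hat\Delta$ by a Taylor polynomial. Its argument is moderate and $\Delta$ is supported on $[-1,1]^D$, so a moderate degree gives inverse-moderate accuracy.

Take $k$ and the Taylor degree to be sufficiently large moderate numbers. Let $\psi_p$ be the real part of the resulting expression, summed over types. Then $\|\psi_p-p\|_1\le27\eta$.

Up to a factor depending on $x$ and $s$, each expectation is now that of a product of unit weights $\chi(-a_e)\zeta(-\omega_j\cdot\bar a_e)$ along the rollout. By (G2) and inclusion–exclusion over the owners, it is a signed sum of at most $2^D$ expectations over rollouts that avoid a given set of states.

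Each of these is zero or has the form $\nu(s)[(I-P')^{-1}t]_s$. Here $P'$ collects the weighted continuing transitions among the allowed states, and $t$ collects the weighted terminal transitions into $s'$. The inverse exists by Assumption 1. By Cramer's rule, the expression is rational, of moderate degree, in

$$\vartheta=(\theta,\nu,(b_{C,i})),$$

which has at most $3mD^2$ real coordinates.

**Step 4: Counting.** We use Warren's bound: $t\ge d$ real polynomials of degree at most $k$ in $d$ variables realize at most $(8ekt/d)^d$ sign vectors in $\{-,0,+\}^t$ [Warren, 1968; Goldberg and Jerrum, 1995].

Fix $\ell$ outcomes. We count the subsets of them of the form $\{\psi_p>\psi_{p'}\}$, in three stages.

1. Fix the discrete data of both chains: transitions, labels, frequent sets and spanning trees. The number of choices is at most a moderate number to the power $O(m)$.
2. Fix the signs of the determinants $\det F_\tau$, of the differences of Gram determinants that decide the greedy selections, and of the tests $x\in W_\tau$ at the $\ell$ outcomes. After clearing denominators, these are at most $\ell$ times a moderate number of polynomials in $(\vartheta,\vartheta')$, each of degree at most $2D$. The first two stages determine the types, the sets in (G2), the matrices $M_\tau$ and the indicators in (6).
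3. At each outcome, $\psi_p-\psi_{p'}$ is now a fixed rational function of moderate degree with nonzero denominator. Its sign is the sign of its numerator times its denominator.

Apply Warren's bound to the last two stages. The number of subsets is at most $(\ell K)^{O(mD^2)}$ for a moderate $K$. Shattering requires this to be at least $2^\ell$, so $\ell=O(mD^2\log(mDK))$. This is the claimed bound. ∎

### A.4 Proof of Theorem 1

Let $\mathcal A$ be the class of sets in Lemma 3, and write $\|\mu\|_{\mathcal A}=\sup_{E\in\mathcal A}|\mu(E)|$. Let $P_N$ be the empirical distribution. Choose $\hat p\in\mathcal P$ minimizing $\|\hat p-P_N\|_{\mathcal A}$ to within $\eta$.

For any $p\in\mathcal P$, split $\|\psi_{\hat p}-\psi_p\|_1$ over the disjoint sets $\{\psi_{\hat p}>\psi_p\}$ and $\{\psi_p>\psi_{\hat p}\}$. This gives

$$\|\hat p-p\|_1\le2\|\hat p-p\|_{\mathcal A}+108\eta.$$

By the choice of $\hat p$,

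$$\|\hat p-p\|_{\mathcal A}\le2\|p-P_N\|_{\mathcal A}+\eta\le\|p-P\|_1+2\|P-P_N\|_{\mathcal A}+\eta.$$

Hence $\|\hat p-P\|_1\le3\|p-P\|_1+4\|P-P_N\|_{\mathcal A}+110\eta$.

A class of VC dimension $d$ satisfies $\mathbb E\|P-P_N\|_{\mathcal A}=O(\sqrt{d/N})$ [Devroye and Lugosi, 2001]. Take $\eta=\varepsilon/220$ and apply Lemma 3. ∎

### A.5 Proof of Theorem 2

**The algorithm.** Take $\rho,\sigma,Q$ from Lemma 2 and put $J=\lceil D\rho/\sigma\rceil$. Use three independent batches, of moderate sizes $N_1,N_2,N_3$.

1. List all invertible matrices $\hat F$ whose columns are unit vectors or counter vectors from the first batch. For each such matrix and each integer $1\le q\le Q$, let
$$Y(\hat F,q)=q\mathbb Z^D\cap\hat F[-1/J,1/J]^D.$$
2. For each such set $Y$ and each outcome $(s,s',x)$ in the second batch, form the uniform distribution on $\{(s,s')\}\times(x+Y)$. Call these distributions $u_1,\dots,u_K$. Their number is moderate.
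3. Run exponential weights with $K$ experts on the third batch $Z_1,\dots,Z_{N_3}$. In round $t$, with weights $w_t$, put
$$p^t=\sum_i\big((1-\eta)w_{t,i}+\eta/K\big)u_i.$$
Give expert $i$ the gain $u_i(Z_t)/p^t(Z_t)\in[0,K/\eta]$, reading $0/0$ as $0$. Output $\hat p=N_3^{-1}\sum_tp^t$.

In fixed dimension, the integer points of a rational polytope can be counted in polynomial time [Barvinok, 1994]. They can then be sampled by bisection. Thus each $u_i$ can be evaluated and sampled in polynomial time. Polynomially many bits of precision suffice for the weights, since the gains are moderate.

**A good mixture exists.** The types appear only in the analysis. For each $\tau$, let $\hat F_\tau$ maximize the absolute determinant over the unit vectors and those first-batch vectors that have type $\tau$ and lie in $W_\tau$.

Put $q=|\det M_\tau|$ and $Y_\tau=Y(\hat F_\tau,q)$, and let $U_\tau$ be uniform on $Y_\tau$. The columns of $\hat F_\tau$ lie in $W_\tau$, so

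$$Y_\tau\subseteq M_\tau\mathbb Z^D\cap F_\tau[-\sigma,\sigma]^D.$$

Lemma 2 then gives $\|p_\tau*U_\tau-p_\tau\|_1\le\epsilon_\tau$.

Suppose a fresh rollout has type $\tau$ and lies in $W_\tau$ but outside $\hat F_\tau[-1,1]^D$. By Cramer's rule, adding it strictly increases the maximal determinant. Among $N_1+1$ rollouts, at most $D$ can belong to every maximizer. By exchangeability, this event has probability at most $D/(N_1+1)$.

Let $p'_\tau$ be the restriction of $p_\tau$ to $\hat F_\tau[-1,1]^D$. It follows that $\mathbb E\|p_\tau-p'_\tau\|_1\le\epsilon_\tau+D/N_1$.

For each second-batch outcome of type $\tau$ in this box, take the corresponding translate of $U_\tau$ with weight $1/N_2$. Call their sum $p^*_\tau$. Given the first batch, its mean is $p'_\tau*U_\tau$. Its variance at each point is at most that mean divided by $N_2|Y_\tau|$.

The counter coordinates of its support lie in $\hat F_\tau[-2,2]^D$. Divide this region into $(4J)^D$ boxes of side $1/J$ in $\hat F_\tau$-coordinates, and divide each box into $q^D$ residue classes. Differences within one class lie in $Y_\tau$, so each class has at most $|Y_\tau|$ points. By Cauchy–Schwarz,

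$$\mathbb E\|p^*_\tau-p'_\tau*U_\tau\|_1\le\sqrt{n^2(4JQ)^D/N_2}.$$

Put $p^*=\sum_\tau p^*_\tau$. It is a nonnegative combination of the $u_i$ with total weight at most one. For sufficiently large moderate $N_1$ and $N_2$,

$$\mathbb E\|p-p^*\|_1\le2\sum_\tau\epsilon_\tau+2\eta\le14\eta.$$

**The algorithm finds a good mixture.** With gains in $[0,K/\eta]$, exponential weights has average regret at most $(K/\eta)\sqrt{\ln K/(2N_3)}$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. This is at most $\eta$ for a moderate $N_3$.

The algorithm's own gain is at most $1/(1-\eta)\le1+2\eta$ in every round. So every expert has average gain at most $1+3\eta$. Combine the experts with the weights of $p^*$, take expectations, and use convexity of $1/x$. This gives

$$\mathbb E\sum_z\frac{p(z)p^*(z)}{\hat p(z)}\le1+3\eta,$$

where the sum is over the support of $\hat p$, which contains that of $p^*$.

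Let $h=\min(p,p^*)$. Then $h^2\le pp^*$ and $\mathbb E\|h\|_1\ge1-14\eta$. By Cauchy–Schwarz,

$$\mathbb E\|h-\hat p\|_1^2\le\mathbb E\sum_z\frac{(h-\hat p)^2}{\hat p}=\mathbb E\left[\sum_z\frac{h^2}{\hat p}-2\|h\|_1+1\right]\le31\eta.$$

Hence $\mathbb E\|p-\hat p\|_1\le14\eta+\sqrt{31\eta}$, which is at most $\varepsilon$ for $\eta=\varepsilon^2/100$. ∎

### A.6 Proofs of Propositions 1 and 2

**Proposition 1.** Let every transition be terminal, with its head in a fixed set of $\lfloor m/n\rfloor$ states. Then $(s,s')$ can have any distribution on $n\lfloor m/n\rfloor\ge m/2$ points. Learning an arbitrary distribution on $\ell\ge2$ points to expected error $\varepsilon$ requires $\Omega(\ell/\varepsilon^2)$ samples [Kamath *et al.*, 2015]. ∎

**Proposition 2.** Both sample distributions are laws of $X$ for acyclic counter chains of polynomial size, with one start state and one final state.

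For noisy parity, the state records the position and the running parity, and each bit is written to its own counter. For approximate GCD, the chain draws the binary digits of $y$ from the top, remembering whether the prefix still equals that of the upper bound. A one in position $i$ pays $q2^i$. The digits of $u$ are then drawn in the same way and pay $2^i$.

In both cases $\|p-U\|_1\ge0.8$, where $U$ is uniform on the sample space. Run the learner, cut off at its time bound, and let $E=\{\hat p>U\}$. Then

$$p(E)-U(E)\ge\tfrac12\|p-U\|_1-\|p-\hat p\|_1.$$

Subtract the indicator of $E$ at an independent uniform point from its indicator at a fresh sample. This difference has mean at least $0.3$ when the samples come from $p$, and mean zero when they come from $U$. It therefore gives a polynomial-time distinguisher, contradicting the corresponding assumption. ∎
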